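# The price of masking in transductive conformal prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rank-based transductive conformal predictor scores each observation in the presence of all postulated test labels, so that false labels can mask each other. A Bonferroni predictor postulates only one label at a time. This paper asks whether masking can always be removed by a better choice of nonconformity measure, and shows that it cannot. For $k$ test objects and $q$ possible labels, set $\Lambda:=\ln(kq)/\ln\ln(kq)$, and suppose $\ln q\le k/\ln k$. There are problems in which every rankmax predictor needs $\Omega(\Lambda)$ times as many training observations as a Bonferroni predictor to identify the test labels. For fixed $q$, the same is true with any increasing aggregator in place of the maximum. Conversely, $O(\Lambda)$ times as many observations let a rankmax predictor match any given predictor in identifying the test labels, up to a constant factor in the probability of failure. For unrestricted $q$, the worst-case price lies between the orders $k/\ln^2k$ and $k$.

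## 1 Introduction

Vovk [17] proposed two ways of predicting the labels of $k$ test objects with a guaranteed probability of error. A transductive conformal predictor (TCP) postulates all $k$ labels and tests the resulting sequence for exchangeability. A Bonferroni predictor (BP) treats each test object separately and divides the significance level by $k$. Every BP is dominated by some TCP ([17], Theorem 3). The TCPs actually used in [17], however, have a special form: they score individual observations and then aggregate the scores, or their ranks, over the test sequence. The main example is the rankmax TCP.

It is suggested in [17], Section 3, that postulating many labels at once may distort the scores. For a given nonconformity measure the distortion can be fatal. Suppose all true labels are 0, and an observation gets score 1 if it is the only one with a nonzero label and score 0 otherwise. The BP at level $\epsilon$ outputs only the true labels once it has $k/\epsilon$ training observations. The rankmax TCP never excludes a sequence with two nonzero labels. In the theory of outliers this effect is known as *masking* (it goes back to Pearson and Chandra Sekar [15]).

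In this example masking is cured by changing the nonconformity measure. Our question is whether it can always be cured in this way and, if not, how much extra data it costs. The answer is governed by
$$\Lambda:=\frac{\ln(kq)}{\ln\ln(kq)},$$
where $q$ is the number of possible labels.

Section 2 isolates the property of rank-based TCPs that we need. Section 3 shows that these TCPs are not universal: they can need $\Omega(\Lambda)$ times as much data as a BP, whatever the nonconformity measure. Section 4 shows that a factor of $O(\Lambda)$ is always enough. Section 5 discusses earlier work, and Section 6 concludes.

## 2 Monotone Predictors

We are given a training sequence of observations $z_i=(x_i,y_i)\in\mathbf Z:=\mathbf X\times\mathbf Y$, $i=1,\dots,l$, and test objects $x_{l+1},\dots,x_n$, where $n:=l+k$. The object space $\mathbf X$ is Borel, and $\mathbf Y$ is finite, of size $q\ge2$. The observations are generated independently from a distribution $P$. We call $P$ *continuous* if its marginal on $\mathbf X$ has no atoms. We write $[n]:=\{1,\dots,n\}$.

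A *predictor* is a measurable rule that outputs a region $\Gamma\subseteq\mathbf Y^k$. Its prediction is *multiple* if $|\Gamma|>1$. It is *exact* if the true label sequence is the only element of $\Gamma$.

A *nonconformity measure* is a measurable function $A:\mathbf Z^*\times\mathbf Z\to\mathbb R$ that does not depend on the ordering of its first argument. Having postulated labels for all test objects, we compute the scores
$$\alpha_i:=A\bigl((z_1,\dots,z_{i-1},z_{i+1},\dots,z_n),z_i\bigr),\qquad i\in[n].\tag{1}$$
The following predictors are defined in [17]. Each outputs the label sequences whose p-values exceed the significance level.

- An *aggregating TCP* assigns to each $k$-subset $S\subseteq[n]$ a score $\alpha_S$, which is a symmetric increasing function of the $\alpha_i$, $i\in S$, or of their ranks. The p-value is the fraction of $S$ with $\alpha_S\ge\alpha_{\{l+1,\dots,n\}}$. The *rankmax TCP* uses $\alpha_S:=\max_{i\in S}\alpha_i$.
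- The *semi-Bonferroni predictor* (SBP) uses the p-value $\min(kp_{l+1},\dots,kp_n,1)$, where
$$p_j:=\frac{|\{i\le l\mid\alpha_i\ge\alpha_j\}|+1}{l+1}.\tag{2}$$
- The *BP* differs from the SBP in that the scores in (2) are computed from $z_1,\dots,z_l,z_j$ alone.

Consider a predictor whose decision on a postulated sequence depends neither on the order of the training observations nor on the order of the test observations. For $z\in\mathbf Z^n$, let $\mathcal F(z)$ be the family of $k$-subsets $S\subseteq[n]$ such that the predictor, given the observations outside $S$ and the objects in $S$, excludes the labels in $S$. Let $\delta\in(0,1)$.

- The predictor is *monotone of level $\delta$* if, for every $z$, the family $\mathcal F(z)$ contains at most a fraction $\delta$ of all $k$-subsets and, for some linear order on $[n]$, is closed under replacing an element of $S$ by a higher element outside $S$.
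- The predictor is *of max type of level $\delta$* if, for every $z$, there is $R\subseteq[n]$ that meets every member of $\mathcal F(z)$ but at most a fraction $\delta$ of all $k$-subsets.

The order and the set $R$ may depend on $z$. In both cases the probability of excluding the true labels is at most $\delta$.

Ordering $[n]$ by the scores (1), with ties broken arbitrarily, we see that every aggregating TCP at significance level $\delta$ is monotone. So is any predictor that thresholds a symmetric increasing combination of the p-values (2), such as Simes's or Fisher's, and is valid under exchangeability.

The rankmax TCP is of max type: take for $R$ the set of $i$ such that $\alpha_S\ge\alpha_i$ for at most a fraction $\delta$ of $S$. The SBP is of max type with $R$ consisting of the $\lfloor\delta(l+1)/k\rfloor$ highest indices. Indeed, if some $p_j\le\delta/k$, the highest test index belongs to $R$, and $k|R|/n\le\delta$.

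We will use the following inequality twice. If $S$ is a uniformly random $a$-subset of a $b$-set, $D$ is a fixed subset, and $t\ge1$, then
$$\mathbb E\,t^{|S\cap D|}=\sum_{I\subseteq D}(t-1)^{|I|}\,\mathbb P(I\subseteq S)\le\Bigl(1+\frac{(t-1)a}{b}\Bigr)^{|D|}\le e^{t|D|a/b}.\tag{3}$$

The next lemma says that our predictors hardly notice that a group of observations lies entirely in the test sequence, unless the group meets a small exceptional set.

**Lemma 1.** *Fix $z\in\mathbf Z^n$ and $W\le k/2$. Let $S$ be a uniformly random $k$-subset of $[n]$, and let $V\subseteq[n]$, $|V|\le W$.*

*(i) For a predictor of max type of level $\delta$ we have $|R|\le\frac nk\ln\frac1{1-\delta}$. If $V\cap R=\emptyset$, then $\mathbb P(S\in\mathcal F(z)\mid S\supseteq V)\le\delta$.*

*(ii) For a monotone predictor of level $\delta$, let $R$ consist of the $m$ highest indices, where $W\le m\le n$. If $V\cap R=\emptyset$, then*
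$$\mathbb P(S\in\mathcal F(z)\mid S\supseteq V)\le\delta+\sqrt{e^{2nW^2/(km)}-1}.$$

*Proof.* Set $w:=|V|$. The bound on $|R|$ in (i) follows from $1-\delta\le\mathbb P(S\cap R=\emptyset)\le e^{-k|R|/n}$. Given $S\supseteq V$, the probability that $S$ misses $R$ is
$$\prod_{i=0}^{|R|-1}\frac{n-k-i}{n-w-i}.$$
This is at least its value at $w=0$, and hence at least $1-\delta$, which proves (i).

For (ii), let $V'$ be a uniformly random $w$-subset of $R$. Let $\sigma$ be a permutation of $[n]$ that swaps $V$ with $V'$ elementwise and fixes the other indices. If $S$ is uniform among the $k$-sets containing $V$, then $\sigma(S)$ is uniform among those containing $V'$. It is obtained from $S$ by replacing some elements by higher ones, so $S\in\mathcal F(z)$ implies $\sigma(S)\in\mathcal F(z)$.

The probability that a uniformly random $k$-set contains a given $w$-set is
$$\pi_w:=\prod_{i=0}^{w-1}\frac{k-i}{n-i}.\tag{4}$$
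The density of $\sigma(S)$ with respect to the uniform distribution is therefore $h(U):=\mathbb P(V'\subseteq U)/\pi_w$. Let $V''$ be an independent copy of $V'$, and $j:=|V'\cap V''|$. The factors in (4) are nonincreasing and at least $k/(2n)$. Hence, under the uniform distribution,
$$\mathbb Eh^2=\mathbb E\frac{\pi_{2w-j}}{\pi_w^2}\le\mathbb E\frac{\pi_{w-j}}{\pi_w}\le\mathbb E\Bigl(\frac{2n}k\Bigr)^j\le e^{2nw^2/(km)},$$
the last step being (3). It remains to notice that
$$\mathbb P(\sigma(S)\in\mathcal F(z))\le\delta+\mathbb E|h-1|\le\delta+\sqrt{\mathbb Eh^2-1}.\qquad\square$$

## 3 Non-universality

In this section $\epsilon,\delta\in(0,1)$ are fixed, $c:=1/1600$, and $l_0:=2\lceil k/(2\epsilon)\rceil$. Up to rounding, $l_0$ is the shortest training length at which a BP of level $\epsilon$ can exclude anything. The symbol $o(1)$ refers to $k\to\infty$ and is uniform in $q$, $l$, and the predictor.

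**Theorem 1.** *For every sufficiently large $k$ and every $q\ge2$, there are an object space, a finite family $(P_J)$ of continuous distributions, and a BP with the following properties.*

*(a) Under each $P_J$, with probability $1-o(1)$, the BP at level $\epsilon$ is exact for all training lengths $l\ge l_0$.*

*(b) Let $l\le c\min(\Lambda,\,k^{1/3}/\ln^2k)\,l_0$. The region of any monotone predictor of level $\delta$ contains a false label sequence with probability at least $1-\delta-o(1)$, on average over $J$.*

*(c) For predictors of max type of level $\delta$, the conclusion of (b) holds for all $l\le c\min(\Lambda,\,k/\ln^2k)\,l_0$.*

In other words, long after the BP has become exact, aggregating TCPs are essentially no better at excluding all false sequences than the rule that outputs $\emptyset$ with probability $\delta$ and $\mathbf Y^k$ otherwise.

In the proof, the label is the sum of a few relevant features. Some irrelevant feature will happen to be nonzero only on test objects. Adding it to the labels gives a false sequence in which it cannot be told apart from the relevant features.

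*Proof.* Set $\theta:=k^{-1/2}$ if $q<k$, and $\theta:=1/4$ otherwise. In both cases $\theta/(q-1)\le(kq)^{-1/4}$. Set
$$\rho:=\frac{100\ln k}{l_0},\qquad L:=\lfloor\theta/\rho\rfloor,\qquad N:=\lceil(kq)^{\ln k}\rceil.$$
For large $k$ we have $\theta\le1/4$, $1\le L\le k^2$, $N\ge2L$, and $\theta\le(L+1)\rho\le1$.

Identify $\mathbf Y$ with the residues modulo $q$. An object consists of $N$ independent *features* $x(1),\dots,x(N)\in\mathbf Y$. Each feature is 0 with probability $1-\rho$ and is otherwise uniform on the nonzero residues. The object also contains an independent uniform number in $[0,1]$, whose only role is to ensure continuity. For each $L$-subset $J\subseteq[N]$, the label under $P_J$ is $\sum_{f\in J}x(f)$.

*Part (a).* Split the first $l_0$ observations into two halves. We claim that, with probability $1-o(1)$, each half is fitted by no $L$-set other than $J$.

Call an observation *private* for $f\in J$ if $f$ is its only nonzero feature in $J$. This has probability $\rho(1-\rho)^{L-1}\ge3\rho/4$. By the Chernoff bound, outside an event of probability $2Lk^{-4}=o(1)$, each half contains at least $18\ln k$ private observations for each $f\in J$. Condition on values of the features in $J$ for which this holds.

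Let $J'$ be an $L$-set with $|J\setminus J'|=j\ge1$. If $J'$ fits a given half, then on at least $18j\ln k$ observations the sum of the features in $J'\setminus J$ takes a prescribed nonzero value. These events are independent, and each has probability at most $j\rho/(q-1)\le(kq)^{-1/4}$. There are at most $N^{2j}$ such $J'$. The claim now follows from
$$\sum_{j\ge1}N^{2j}(kq)^{-4j\ln k}=o(1).$$

Call a sequence of observations *consistent* if some $L$-set fits it. Set $A(\zeta,z):=1$ if $\zeta$ is consistent and $(\zeta,z)$ is not, and $A(\zeta,z):=0$ otherwise. Suppose the event of the claim holds and $l\ge l_0$. For a true test label all scores are 0, and the p-value (2) is 1. A false test label gets score 1. Each training observation then gets score 0, since deleting it leaves the false observation together with an intact half. The p-value is $1/(l+1)\le\epsilon/k$, and so the BP is exact.

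*Parts (b) and (c).* Let $M$ be the coefficient of $l_0$ in the bound on $l$, and set $W:=\lfloor400M\ln k\rfloor$. Then $M\to\infty$ and $M\ln M\le c\ln(kq)$. For large $k$,
$$n\le2Ml_0\le k^2,\qquad n\rho\le\frac{W+1}2,\qquad W\le\frac k2,\qquad\frac{2n}k\le\frac{8M}\epsilon\le M^2.$$
Consequently, for $w\le W$,
$$1/\pi_w\le(2n/k)^W\le e^{800M\ln M\ln k}\le\sqrt N.\tag{5}$$

Generate independently a uniformly random $J$, objects $x_1,\dots,x_n$, and a uniformly random $k$-subset $S\subseteq[n]$ to serve as the test set. Let $G$ be the event that the region contains no false label sequence. We have to show $\mathbb P(G)\le\delta+o(1)$.

For each feature $f$ set
$$V_f:=\{i\mid x_i(f)\ne0\},\qquad\lambda_f:=\begin{cases}1/\pi_{|V_f|}&\text{if }1\le|V_f|\le W\text{ and }V_f\subseteq S,\\0&\text{otherwise.}\end{cases}$$
Given $J$ and $S$, the $\lambda_f$ are independent, with mean $\mathbb P(1\le|V_f|\le W)$. This mean is $1-o(1)$: we have $\mathbb P(V_f=\emptyset)\le e^{-k\rho}$, and $\mathbb P(|V_f|>W)\le2/(W+1)$ by Chebyshev's inequality. By (5), the average $\bar\lambda$ of $\lambda_f$ over $f\notin J$ has variance at most $\sqrt N/(N-L)$. Hence $\mathbb E|\bar\lambda-1|=o(1)$, and
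$$\mathbb P(G)\le\mathbb E(\bar\lambda\mathbf 1_G)+o(1).$$

For $I\subseteq[N]$, let $z^I$ be the sequence of our objects with the labels $\sum_{f\in I}x_i(f)$. If $f\notin J$ and $\lambda_f>0$, then $z^{J\cup\{f\}}$ agrees with the true sequence outside $S$ but not inside $S$. On $G$, therefore, $S\in\mathcal F(z^{J\cup\{f\}})$.

Choosing $J$ and then $f\notin J$ uniformly is the same as choosing an $(L+1)$-set $I$ and then $f\in I$ uniformly. Averaging over $S$ first, we obtain
$$\mathbb P(G)\le\mathbb E\Biggl[\frac1{L+1}\sum_{f\in I:\ 1\le|V_f|\le W}\mathbb P_S\bigl(S\in\mathcal F(z^I)\mid S\supseteq V_f\bigr)\Biggr]+o(1).\tag{6}$$
The family $\mathcal F(z^I)$ is the same for all terms of the sum.

Apply Lemma 1 to $z^I$. In case (b) take $m:=\lceil(n/k)W^2\ln k\rceil$, which lies between $W$ and $n$ for large $k$. We get a set $R$ such that each term with $V_f\cap R=\emptyset$ is at most $\delta+o(1)$. Its size is at most $bn/k$, where $b:=2W^2\ln k$ in case (b) and $b:=\ln\frac1{1-\delta}$ in case (c).

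It remains to count the other terms. Set $\Delta:=\lceil3\ln k/\ln\ln k\rceil$. The probability that some object has $\Delta$ or more nonzero features in $I$ is at most $n((L+1)\rho)^\Delta/\Delta!\le k^2/\Delta!=o(1)$. Outside this event, the fraction of $f\in I$ with $V_f\cap R\ne\emptyset$ is at most
$$\frac{|R|\Delta}{L+1}\le\frac{bn\rho\Delta}{k\theta}\le\frac{bW\Delta}{k\theta}.\tag{7}$$
If $q<k$, then $W=O(\ln^2k)$ and $k\theta=\sqrt k$. If $q\ge k$, then $\theta=1/4$, with $W\le k^{1/3}/\ln k$ in case (b) and $W\le k/\ln k$ in case (c). In every case (7) is $o(1)$, and (6) gives $\mathbb P(G)\le\delta+o(1)$. $\square$

Efficiency is measured in [17] by the number of multiple predictions in the online mode. Here each trial brings $k$ test objects, which then join the training sequence together with their labels.

**Corollary 1.** *Fix $q$ and $\epsilon<1/2$. Under each $P_J$, with probability $1-o(1)$, the BP of Theorem 1 makes at most $1/\epsilon+2$ multiple predictions over all trials. For any aggregating TCP at the same significance level, there is a $J$ under which the expected number of multiple predictions is at least*
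$$(1-2\epsilon-o(1))\,\frac c\epsilon\,\frac{\ln k}{\ln\ln k}.$$

*Proof.* The first statement follows from (a). For the second, apply (b) with $\delta:=\epsilon$. For large $k$ it covers at least $c\Lambda/\epsilon$ trials. At each of them, on average over $J$, the region contains both a false sequence and the true one with probability at least $1-2\epsilon-o(1)$. $\square$

*Remark.* The loss is caused by (1), where the nonconformity measure is not told which labels are postulated. The alternative of scoring each test observation against the training sequence alone is mentioned in [17], Section 2, and set aside for computational reasons. That alternative can dominate any BP. Let $p(\zeta,z)$ be the individual p-value used by the BP, and set $\alpha_S:=\max_{j\in S}(-p(z_{[n]\setminus S},z_j))$. By the union bound, $\alpha_S\ge-t$ for at most a fraction $kt$ of all $S$. So the p-value of this TCP never exceeds that of the BP.

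## 4 Approximate Universality

The next result shows that the factor $\Lambda$ is also sufficient. The predictor to be matched is arbitrary: it need not be a BP, or even be valid. Set $C:=10^4$.

**Theorem 2.** *Let $\epsilon\in(0,1/C)$, and let $k$ be sufficiently large in terms of $\epsilon$ alone. Let $\Gamma_0$ be any predictor for $k$ test objects and a training sequence of length $l_0\ge k/\epsilon-1$. There is a $\{0,1\}$-valued nonconformity measure with the following property. Suppose $P$ is continuous, $\Gamma_0$ is exact with probability at least $1-\epsilon$ under $P$, and*
$$l\ge C\min(\Lambda,k)\,l_0.$$
*Then the rankmax TCP and the SBP at significance level $C\epsilon$, with $l$ training observations, are exact with probability at least $1-C\epsilon$ under $P$.*

The nonconformity measure does not depend on $P$. The condition on $l_0$ holds automatically for any BP of level $\epsilon$ that is ever exact. Theorem 1(c), with $\delta:=C\epsilon<1/2$, shows that the order of the factor $\min(\Lambda,k)$ is optimal whenever $\ln q\le k/\ln k$.

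In each labelled sequence we will mark a small number of *suspects*. We need to do this so that every false labelling of the test objects makes at least one of them a suspect. Voting over subsamples will deal with labellings that have few false labels, and exponential weighting with the rest.

### The nonconformity measure

Set
$$M:=\frac n{l_0},\qquad\eta:=\frac kn,\qquad r:=\frac{40\epsilon}\eta,\qquad\beta:=\frac{\ln M}4.$$
Since $l_0\ge k/(2\epsilon)$, we have $\eta\le2\epsilon/M$ and $r\ge20M$. As $k\to\infty$, $M\to\infty$ uniformly in all other parameters. So we may assume that $M$ is large in terms of $\epsilon$.

Fix a measurable linear order on $\mathbf X$, and consider $n$ distinct objects $x_1<\dots<x_n$. Elements of $\mathbf Y^n$ will be called *labellings*, and $d$ is the Hamming distance between them. Let $g$ be the point predictor that outputs the lexicographically first element of the region of $\Gamma_0$, or a fixed sequence if that region is empty.

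Below, $T$ ranges over the ordered $l_0$-subsets of $[n]$, and $K$ over the ordered $k$-subsets of $[n]\setminus T$. Given a labelling $u$, we can run $g$ on the observations $(x_i,u_i)$, $i\in T$, and the objects $x_i$, $i\in K$. Define a labelling $u^T$ as follows. For $i\in T$, set $u^T_i:=u_i$. For $i\notin T$, let $u^T_i$ be the most frequent prediction for $x_i$ over all $K\ni i$, with ties broken by a fixed order on $\mathbf Y$. Notice that $u^T$ depends on $u$ only through its restriction to $T$.

Call $u$ *regular* if $d(u^T,u)\le r$ for at least $4/5$ of all $T$. Let $\mathcal N$ be a maximal set of regular labellings with pairwise distances greater than $2r$, chosen greedily in the lexicographic order. It depends only on the objects. For each labelling $v$, let $\mu_v$ be the probability distribution on $\mathcal N$ with $\mu_v(u)\propto e^{-\beta d(u,v)}$, and set
$$F_1(v):=\{i\mid v_i^T\ne v_i\text{ for at least half of all }T\},$$
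$$F_2(v):=\{i\mid\mu_v\{u\mid u_i\ne v_i\}\ge1/2\}.$$
(If $\mathcal N$ is empty, $F_2(v):=\emptyset$.)

The *suspects* of $v$ are the first $\lfloor50r\rfloor+1$ elements of $F_1(v)$ and the first $\lfloor50r\rfloor+1$ elements of $F_2(v)$; from a smaller set we take all elements. There are at most $102r$ suspects. Set $A(\zeta,z):=1$ if $(\zeta,z)$ has a length $n$ allowed in the theorem, its objects are distinct, and $z$ is a suspect after sorting. Otherwise set $A(\zeta,z):=0$. This function is measurable and does not depend on the ordering of $\zeta$.

### Exposing false labellings

The objects are almost surely distinct. Let $y$ be the true labelling of the sorted objects, and $S$ the set of positions of the test objects. Given the sorted observations, $S$ is a uniformly random $k$-subset of $[n]$.

A labelling $v$ is *false* if $E(v):=\{i\mid v_i\ne y_i\}$ is a nonempty subset of $S$. We say that $F_j$ *exposes* $v$ if $F_j(v)$ meets $S$ and has at most $50r$ elements outside $S$. In this case some suspect of $v$ lies in $S$.

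**Lemma 2.** *The true labelling is regular with probability $1-o(1)$.*

*Proof.* Let $\varphi(T)$ be the fraction of $K$ on which $g$, given the true labels on $T$, makes at least one mistake. The average $\bar\varphi$ of $\varphi(T)$ is a U-statistic of order $l_0+k\le2l_0$, whose kernel takes values in $[0,1]$ and has mean at most $\epsilon$. The variance of a U-statistic of order $a$ is at most $a/n$ times the variance of its kernel (Hoeffding [9], Theorem 5.2). Hence $\operatorname{Var}\bar\varphi\le2\epsilon/M$ and $\mathbb P(\bar\varphi>2\epsilon)\le2/(\epsilon M)=o(1)$.

If $\bar\varphi\le2\epsilon$, then $\varphi(T)\le10\epsilon$ for at least $4/5$ of all $T$. We show that $d(y^T,y)\le r$ for each such $T$.

Suppose not, and choose a set $B$ of $\lfloor r\rfloor+1$ indices with $y_i^T\ne y_i$. For a uniformly random $K$, set $\xi:=|K\cap B|$ and $\nu:=\mathbb E\xi=k|B|/(n-l_0)$. Then $40\epsilon<\nu\le160\epsilon\le1/2$. Each $i\in B$ is misclassified for at least half of the $K\ni i$. Therefore
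$$\frac\nu2\le\mathbb E\bigl(\xi\,\mathbf 1\{g\text{ errs on }K\}\bigr)\le\varphi(T)+\mathbb E\binom\xi2\le10\epsilon+\frac{\nu^2}2\le10\epsilon+\frac\nu4.$$
This contradicts $\nu>40\epsilon$. $\square$

In the next three lemmas the sorted observations are fixed, $y$ is regular, and only $S$ is random.

**Lemma 3.** *With probability at least $1-400\epsilon$, $F_1$ exposes every false $v$ with $|E(v)|\le M/10$.*

*Proof.* Let $H$ be the set of $i$ such that $y^T_i\ne y_i$ for more than $3/10$ of all $T$. For $i\in H$, more than $1/10$ of all $T$ satisfy both $y_i^T\ne y_i$ and $d(y^T,y)\le r$. Summing over $i$ gives $|H|\le10r$. So $S\cap H=\emptyset$ with probability at least $1-10\eta r=1-400\epsilon$. Suppose this holds.

If $|E(v)|\le M/10$, at most $1/10$ of all $T$ meet $E(v)$, and $v^T=y^T$ for the others. The fraction of $T$ with $v_i^T\ne v_i$ is therefore at least $6/10$ for $i\in E(v)$, and at most $4/10$ for $i\notin E(v)\cup H$. Thus $E(v)\subseteq F_1(v)\subseteq E(v)\cup H$. $\square$

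To treat the remaining labellings, we first show that $\mathcal N$ has few elements near $y$.

**Lemma 4.** *If $M\ge C\Lambda$, then for all $\gamma\in[0,\beta/4]$,*
$$\sum_{u\in\mathcal N}\mu_y(u)e^{\gamma d(u,y)}\le e^{12\gamma r}.$$

*Proof.* For an integer $t\ge0$, let $\mathcal N_t:=\{u\in\mathcal N\mid d(u,y)\le t\}$, and take $u\in\mathcal N_t$. By Markov's inequality, for at least half of all $T$ the labellings $u$ and $y$ differ in at most $2t/M$ positions of $T$. For at least $3/10$ of all $T$ we have, in addition, $d(u^T,u)\le r$.

Hence some $T$ has both properties for at least $3/10$ of the elements of $\mathcal N_t$. These elements have distinct restrictions to $T$, since two with the same restriction would be within distance $2r$ of each other. Therefore
$$|\mathcal N_t|\le\frac{10}3\sum_{j\le2t/M}\binom{l_0}jq^j\le\frac{10}3(kq)^{2t/M}\Bigl(1+\frac1k\Bigr)^{l_0}.$$
Since $l_0/k=r/(40\epsilon M)$, we have $\frac{10}3(1+1/k)^{l_0}\le e^r$ for large $M$. Since $\Lambda\ge\sqrt{\ln(kq)}$, the condition $M\ge C\Lambda$ gives $M\ln M\ge16\ln(kq)$, that is, $(kq)^{2/M}\le e^{\beta/2}$. So
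$$|\mathcal N_t|\le e^{r+\beta t/2}.$$

By maximality, $\mathcal N$ has an element within distance $2r$ of $y$. The normalizing constant of $\mu_y$ is thus at least $e^{-2\beta r}$. For $\beta\ge4$ we obtain
$$\sum_u\mu_y(u)e^{\beta d(u,y)/4}\le e^{2\beta r+r}\sum_{t\ge0}e^{-\beta t/4}\le e^{3\beta r}.$$
This is the case $\gamma=\beta/4$. Smaller $\gamma$ follow by Jensen's inequality. $\square$

There are $q^k-1$ false labellings, too many for a union bound. The next proof instead bounds all the distributions $\mu_v$ by a single measure.

**Lemma 5.** *If $M\ge C\Lambda$, then with probability $1-o(1)$, $F_2$ exposes every false $v$ with $|E(v)|>M/10$.*

*Proof.* Set $D_u:=\{i\mid u_i\ne y_i\}$ and $\kappa:=\eta e^{2\beta+1}=e\eta\sqrt M$. Then $\kappa r=40e\epsilon\sqrt M\to\infty$. For large $M$ we also have $2\kappa\le\beta/4$ and $50\kappa r\le M/10$. Define
$$\Psi(S):=\sum_{u\in\mathcal N}\mu_y(u)\exp\bigl((2\beta+1)|D_u\cap S|+\kappa|D_u|\bigr).$$
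By (3) and Lemma 4,
$$\mathbb E\Psi(S)\le\sum_u\mu_y(u)e^{2\kappa|D_u|}\le e^{24\kappa r}.$$
So $\Psi(S)\le e^{25\kappa r}$ with probability at least $1-e^{-\kappa r}=1-o(1)$. Fix such an $S$.

Let $v$ be any false labelling. In the difference $d(u,v)-d(u,y)$, each index in $E(v)\setminus D_u$ contributes 1, each index in $E(v)\cap D_u$ contributes 0 or $-1$, and the other indices contribute 0. Hence
$$d(u,v)=d(u,y)+|E(v)|-t_u,\qquad0\le t_u\le2|D_u\cap S|.$$
The term $|E(v)|$ cancels in the normalization, and so
$$\mu_v(u)=\frac{\mu_y(u)e^{\beta t_u}}{\sum_{u'}\mu_y(u')e^{\beta t_{u'}}}\le\mu_y(u)e^{2\beta|D_u\cap S|}.$$
The right-hand side does not depend on $v$. By Jensen's inequality,
$$\sum_u\mu_v(u)\bigl(|D_u\cap S|+\kappa|D_u|\bigr)\le\ln\Psi(S)\le25\kappa r.$$
In terms of $a_i:=\mu_v\{u\mid u_i\ne y_i\}$, this implies
$$\sum_{i\in[n]}a_i\le25r,\qquad\sum_{i\in S}a_i\le25\kappa r\le\frac M{20}.\tag{8}$$

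An index $i\notin S$ belongs to $F_2(v)$ only if $a_i\ge1/2$. By the first inequality in (8), there are at most $50r$ such indices. If $|E(v)|>M/10$, the second inequality gives an $i\in E(v)$ with $a_i\le1/2$. For this $i$ we have $u_i=y_i\ne v_i$ with $\mu_v$-probability at least $1/2$, and so $i\in F_2(v)\cap S$. $\square$

*Proof of Theorem 2.* Either $M\ge C\Lambda$ or $M\ge Ck$. In the second case every false labelling has $|E(v)|\le k\le M/10$, and Lemma 5 is not needed. In both cases, by Lemmas 2, 3, and 5, with probability at least $1-400\epsilon-o(1)$ every false labelling has a suspect in $S$.

For such a labelling, the rankmax p-value is the probability that a random $k$-set contains a suspect. This is at most $102\eta r=4080\epsilon$. The SBP p-value is at most $102kr/(l+1)\le8160\epsilon$. So both predictors exclude all false labellings at level $C\epsilon$.

The suspects of the true labelling are determined by the sorted observations. Hence $S$ misses them with probability at least $1-4080\epsilon$, and then both p-values of the true labelling equal 1. The total probability of failure is at most $4480\epsilon+o(1)\le C\epsilon$. $\square$

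*Remark.* Continuity can always be arranged by appending an independent uniform number to each object. For the rankmax TCP some such device is needed. If $\mathbf X$ has one element and all true labels are 0, the postulated sequence $(1,\dots,1)$ produces $k$ tied scores and a p-value of at least $1-e^{-k^2/n}$. The distributions in Theorem 1 are continuous, so that result is not an effect of repeated observations.

## 5 Comparisons

The closest earlier results are in Vovk [17]. They are the universality of general TCPs, the inequality between the rankmax and SBP p-values, and experiments with $k=2$ in which the rankmax TCP and the BP perform almost identically. Theorem 1 shows that universality fails for the aggregating TCPs, and Theorem 2 bounds the extent of the failure. Recent work on universality (Vovk [18]; Tibshirani et al. [16]) concerns a single test object, where postulated labels cannot mask each other.

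Later work on batches of test objects has mainly sought to improve on the Bonferroni adjustment. Gazin et al. [6] show that the Simes combination is valid and uniformly at least as good; see also Lee et al. [12] and Behboodi et al. [3]. The conformal methods of these papers use scores trained on separate data, so Theorem 1 does not apply to them. It does apply to the same increasing combinations computed from the scores (1), and there the BP can beat all of them.

Theorem 2 can be read as a statement about data poisoning, with an adversary who chooses the labels on a random $k$-subset of the sample. The standard defence is voting over subsamples (Levine and Feizi [13]; Jia et al. [11]). This is our $F_1$, and on its own it gives the factor $k$. When the adversary may replace any fraction $\eta$ of the observations, Hanneke et al. [8] show that the optimal targeted error is of order $\eta$ times the VC dimension. With $\eta=k/n$, this again corresponds to a factor $k$. Blanc and Valiant [5] reduce adaptive adversaries to oblivious ones at a polynomial cost in sample size. For our adversary and fixed $q$, Lemmas 4 and 5 bring the factor down to $\ln k/\ln\ln k$.

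Several ideas in the proofs are borrowed. The change of measure leading to (6) is the planting method (see Achlioptas and Coja-Oghlan [1]), and the private observations in Theorem 1(a) are familiar from group testing (Aldridge et al. [2]). Voting over the batches that contain a given object, as in Lemma 2, comes from the decoding of direct products (see Impagliazzo et al. [10]). Lemma 4 is a local version of the argument of Benedek and Itai [4] that learnability bounds packing numbers. The distribution $\mu_v$ is the exponential mechanism of McSherry and Talwar [14]; it can also be viewed as the posterior for a uniform prior on a net, as in Ghosal et al. [7].

## 6 Conclusion

Masking cannot in general be removed by choosing a better nonconformity measure or a better increasing aggregator. For a fixed label space its worst-case price is a factor of order $\ln k/\ln\ln k$ in the length of the training sequence. For rankmax TCPs and large label spaces it is almost $k$. This adds an informational reason for using BPs to the computational one given in [17].

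These results are asymptotic in $k$. Their constants are far from practical, and the nonconformity measure of Theorem 2 is not computationally efficient. They concern the identification of the test labels and say nothing about the size of the region when identification is impossible.

Two quantitative questions remain open. For very large $q$, our bounds for rankmax TCPs differ by a factor of $\ln^2k$, and for general monotone predictors the lower bound stops at $k^{1/3}/\ln^2k$. In addition, the lower bound is proved at $l_0\approx k/\epsilon$; the price may be smaller for problems in which the BP itself needs a much longer training sequence.
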